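# Removing Loop-Flow States from Virtual Oscillator Control: Almost Global Synchronization in Resistive Networks with Unchanged Droop Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverters controlled as Van der Pol oscillators embed droop laws, and in meshed networks they inherit the stable loop-flow states of droop control. Existing global guarantees exclude these states by requiring voltage regulation to be weak relative to the network coupling. We remove this requirement for connected resistive networks with resistive loads. Two auxiliary resonant tanks with a damping parameter $\eta$ are added to each virtual oscillator. They are at rest at the operating point and leave the embedded droop laws unchanged. The inverters share a nominal frequency, but may have different ratings and arbitrary analytic, decreasing gain laws. Suppose that $\eta>0$ is below the start-up margin and below the small-signal synchronization gap, evaluated at the actual load and under additional loading of up to $\eta$. We prove that almost every solution then converges exponentially to an in-phase, exactly sinusoidal steady state. The result holds for the time-domain circuit, without averaging or a quasi-harmonic limit. The gap condition is sharp on long rings. Some dependence on the network is unavoidable for any smooth controller with an exponentially stable sinusoidal no-load cycle and nonzero frequency droop.

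## I. Introduction

Inverters in an islanded microgrid must establish a common AC voltage from local measurements. Virtual Oscillator Control (VOC) achieves this by making each inverter emulate a nonlinear oscillator. Sinha, Dörfler, Johnson, and Dhople [1] showed that the averaged dynamics of a Van der Pol virtual oscillator contain the classical droop laws. For resistive networks they also found a gradient structure, and deduced convergence to the set of equilibria under conditions on the coupling and the initial amplitudes.

Their result does not say which equilibrium is reached. Meshed networks can have stable states in which the phase winds around a loop and current circulates without serving any load [2]. The promise of VOC is to provide prescribed droop behavior near the operating point together with convergence to that point from essentially any initial condition. Loop-flow states put these two goals in conflict.

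This paper makes two contributions. First, we construct a virtual oscillator that has the droop laws of [1], and for which the averaged potential is an *exact* Lyapunov function of the time-domain network (Section III). Second, we show that two auxiliary tanks make every undesired steady state unstable, provided that their damping is below a start-up margin and a small-signal gap (Theorem 2). This gives almost global synchronization with no restriction on the topology, the number of inverters, or the stiffness of the voltage droop. The gap condition is sharp (Theorem 3).

Earlier global results for VOC require the network to dominate the oscillator nonlinearity. This is true of the small-gain conditions in [3]. It is also true of dispatchable VOC [4], [5], which admits nonzero angle setpoints but bounds the voltage-regulation gain in terms of the algebraic connectivity. For identical Stuart–Landau oscillators, the recent paper [6] proves synchronization when the regulation gain is below the algebraic connectivity, and exhibits stable twisted states at high gain. Results that allow high gain confine the initial phases to a semicircle or a smaller arc [7], [8]. Phase oscillators can be synchronized on arbitrary graphs by reshaping the coupling on each edge [9], but an inverter measures only its total output current. To our knowledge, no earlier communication-free inverter controller has an almost global guarantee on arbitrary meshed resistive networks with arbitrarily stiff droop.

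We build on several known ideas. Consensus on spheres of dimension at least two has no spurious stable states [10], [11], and Lemma 3 uses the test directions of [10]. Extra spin dimensions, removed gradually by an anisotropy, serve as an optimization heuristic in [12]. Our feedback has the damping form of Jurdjevic and Quinn [13]. Consensus on a sphere alone would leave an arbitrary mixture of frequencies at the terminals. A permanent penalty must select the nominal frequency, and such a penalty can restore the spurious states. The central new estimate, Lemma 4, determines how large the penalty may be.

Section II fixes notation. Section III presents the oscillator and its droop laws, and Section IV proves the main result. Section V addresses sharpness, and Section VI concludes.

## II. Notation and Preliminaries

### A. Electrical Network

We consider $N\ge2$ single-phase inverters in a connected network of resistive lines and resistive shunt loads. After Kron reduction [14], the instantaneous output currents and terminal voltages satisfy
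$$i=Gv .$$
The matrix $G$ is symmetric and positive semidefinite. Its off-diagonal entries are $-g_{j\ell}\le0$, its row sums are $g_j\ge0$, and the graph with edges $\{g_{j\ell}>0\}$ is connected. Inverter $j$ has a current gain $\kappa_j>0$, and we set
$$A:=\operatorname{diag}\{\kappa_j\}\,G .$$

### B. Mathematical Notation and Tools

For $x,y\in(\mathbb R^d)^N$, define
$$\langle x,y\rangle:=\sum_j\kappa_j^{-1}\,x_j\cdot y_j,\qquad \|x\|^2:=\langle x,x\rangle .$$
Gradients and Hessians refer to this inner product, while $|\cdot|$ is the Euclidean norm. An $N\times N$ matrix acts separately on each of the $d$ coordinates, and a $d\times d$ matrix acts separately at each node. A scalar added to a matrix denotes that multiple of the identity. A critical point is called *second-order critical* if the Hessian there is positive semidefinite.

We use three standard results.

**(PF)** *Perron–Frobenius.* Let $S$ be $A$ plus a real diagonal matrix. Then $S$ is self-adjoint, with eigenvalues $\lambda_1(S)<\lambda_2(S)\le\cdots$. The eigenvalue $\lambda_1(S)$ has a strictly positive eigenvector, and no other eigenvalue does.

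**(Ł)** *Łojasiewicz inequality* (see [15]). Let $H$ be real analytic, $B$ a compact set, and $H_\infty\in\mathbb R$. There are $c>0$ and $\vartheta\in(0,1)$ such that $|H-H_\infty|^{\vartheta}\le c\|\nabla H\|$ at all points of $B$ where $|H-H_\infty|$ is sufficiently small.

**(CS)** *Center-stable manifold* [16, Theorem III.7]. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the fixed point has an open neighborhood $V$ such that all points whose forward orbits stay in $V$ lie in a $C^1$ disc of positive codimension.

## III. A Multi-Tank Virtual Oscillator and Its Droop Laws

### A. Droop Laws

Let $r_j$ and $\theta_j$ be the voltage amplitude and phase offset of inverter $j$. Its average active and reactive power injections are
$$P_j=\frac{r_j}{2}\sum_\ell G_{j\ell}r_\ell\cos(\theta_j-\theta_\ell),\qquad Q_j=\frac{r_j}{2}\sum_\ell G_{j\ell}r_\ell\sin(\theta_j-\theta_\ell).$$
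We wish to embed the laws
$$\dot r_j=\frac{\varphi_j(r_j^2)\,r_j}{2C}-\frac{\kappa_jP_j}{Cr_j},\qquad \dot\theta_j=\frac{\kappa_jQ_j}{Cr_j^2}, \tag{1}$$
where $C>0$ is the virtual capacitance. The averaged Van der Pol dynamics of [1] correspond to the gain law
$$\varphi_j(s)=\alpha(1-\beta s/4),\qquad \alpha,\beta>0. \tag{2}$$
Large $\alpha$ means stiff voltage regulation. We allow general gain laws, under two standing assumptions.

**(A1)** Each $\varphi_j$ is real analytic on a neighborhood of $[0,\infty)$, satisfies $\varphi_j'<0$ on $[0,\infty)$, and has a positive zero.

**(A2)** The *start-up margin* $\bar\mu:=-\lambda_1\big(A-\operatorname{diag}\{\varphi_j(0)\}\big)$ is positive.

Assumption (A2) says that the load is light enough for small oscillations to grow.

### B. The Oscillator

Each virtual oscillator is a series connection of $K+1$ parallel $LC$ tanks, each with capacitance $C$. Tank $0$ resonates at the nominal frequency $\omega_0=\omega$, and the auxiliary tanks resonate at $\omega_1,\dots,\omega_K$. These $K+1$ frequencies are distinct positive rational multiples of $\omega$, and are the same at every inverter.

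Let $y_{jk}$ be the capacitor voltage and $x_{jk}$ the scaled inductor current of tank $k$ at inverter $j$. Collect them in $z_j=(p_j,a_j)$, where $p_j=(y_{j0},x_{j0})$ and $a_j\in\mathbb R^{2K}$ holds the auxiliary states. The controller is
$$
\begin{aligned}
\dot y_{jk}&=-\omega_kx_{jk}+u_j/C,\qquad \dot x_{jk}=\omega_ky_{jk},\qquad v_j=\sum_{k=0}^Ky_{jk},\\
u_j&=\varphi_j(|z_j|^2)\,v_j-\kappa_ji_j-\eta\,(v_j-y_{j0}),
\end{aligned} \tag{3}
$$
with auxiliary damping $\eta>0$. In vector form,
$$\dot z_j=\Omega z_j+bu_j/C,\qquad v_j=b\cdot z_j,$$
where $\Omega$ is block diagonal and skew-symmetric, and $b=(1,0,\dots,1,0)$.

**Remark 1 (Implementation).** The controller measures only $i_j$ and needs no common clock. The cubic current source of the Van der Pol circuit is replaced by a conductance that depends on the energy stored in the tanks. With $K=2$ there are six states per inverter. $\square$

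### C. An Exact Energy Function

Define
$$H(z):=\frac12\langle z,Az\rangle-\frac12\sum_j\kappa_j^{-1}\int_0^{|z_j|^2}\varphi_j(s)\,ds+\frac\eta2\|a\|^2,$$
$$T(z):=A-\operatorname{diag}\{\varphi_j(|z_j|^2)\}.$$
By (A1), $H$ is analytic and has compact sublevel sets. Its gradient, and its Hessian form in a direction $h=(h^p,h^a)$, are
$$\nabla H(z)=\big(Tp,\ (T+\eta)a\big), \tag{4}$$
$$\mathcal H_z(h)=\langle h,Th\rangle+\eta\|h^a\|^2-2\sum_j\kappa_j^{-1}\varphi_j'(|z_j|^2)\,(z_j\cdot h_j)^2 . \tag{5}$$

Substituting $i=Gv$ into (3) gives $u_j=-b\cdot(\nabla H(z))_j$. Moreover, $H(e^{\Omega t}z)=H(z)$. In the rotating coordinates $w=e^{-\Omega t}z$, with $b(t):=e^{-\Omega t}b$, the closed loop is therefore exactly
$$\dot w=\frac1C\,b(t)u=-\frac1C\,b(t)b(t)^{\mathrm T}\nabla H(w). \tag{6}$$
It follows that
$$\frac{d}{dt}H(w)=-\frac1C\|u\|^2. \tag{7}$$
In particular, every solution exists and is bounded for $t\ge0$.

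Let $\tau$ be a common period of the tanks. Since their frequencies are distinct,
$$\int_0^\tau b(t)b(t)^{\mathrm T}dt=\frac\tau2\,I. \tag{8}$$

### D. Operating Point and Correspondence with Droop Control

We need the operating point at the actual load, and also after a shunt conductance $\mu/\kappa_j$ is added at every terminal $j$. The following lemma is proved in the Appendix.

**Lemma 1.** *For each $\mu\in[0,\bar\mu)$ there is a unique strictly positive $r=r(\mu)\in\mathbb R^N$ such that*
$$M(\mu)\,r=0,\qquad M(\mu):=A+\mu-\operatorname{diag}\{\varphi_j(r_j^2)\}.$$
*It depends continuously on $\mu$.*

By (PF), $M(\mu)$ is positive semidefinite, and its kernel is spanned by $r(\mu)$. We define the *synchronization gap*
$$\lambda(\mu):=\lambda_2(M(\mu))>0 .$$
With $r^*:=r(0)$, the *synchronous orbit* is
$$\mathcal S:=\{z:\ a=0,\ p_j=r_j^*e\ \text{ for all } j,\ \text{ for some unit vector } e\in\mathbb R^2\}.$$

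**Theorem 1 (Embedded droop laws).** *Assume (A1) and (A2), and let $K\ge0$ and $C,\eta>0$.*

1. *The set $\mathcal S$ is a periodic orbit of the closed loop. On it, $v_j(t)=r_j^*\cos(\omega t+\theta)$ and $2\kappa_jP_j=(r_j^*)^2\varphi_j((r_j^*)^2)$ hold exactly.*
2. *The average of (6) over one period leaves the subspace $a=0$ invariant. On that subspace it is given in polar coordinates by (1).*

*Proof.* By (4), the points of $\mathcal S$ are critical points of $H$, and hence equilibria of (6). Multiplying row $j$ of $M(0)r^*=0$ by $r_j^*$ gives the power balance.

By (8), the averaged system is $\dot w=-\nabla H(w)/(2C)$. By (4), it preserves $a=0$. Substituting $p_j=r_j(\cos\theta_j,\sin\theta_j)$ gives (1). $\blacksquare$

The gap is a small-signal quantity. When the averaged system is linearized at $\mathcal S$, the slowest relative-phase mode decays at rate $\lambda(0)/(2C)$. The slowest auxiliary mode decays at rate $\eta/(2C)$.

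## IV. Almost Global Synchronization

**Theorem 2 (Almost global synchronization).** *Consider the inverters (3) in a connected resistive network with resistive loads. Assume (A1) and (A2), and let $C>0$ be arbitrary. Suppose that $K\ge2$ and*
$$0<\eta<\bar\mu,\qquad \eta<\lambda(\mu)\quad\text{for all }\mu\in[0,\eta]. \tag{9}$$
*Then $\mathcal S$ is exponentially orbitally stable. For every initial condition outside a set of Lebesgue measure zero, there is a phase $\theta$ such that, for all $j$,*
$$p_j(t)-r_j^*\big(\cos(\omega t+\theta),\sin(\omega t+\theta)\big)\to0,\qquad a_j(t)\to0$$
*exponentially fast.*

*For $K=1$, the same conclusions hold for $0<\eta<\eta^*$, where $\eta^*>0$ depends only on $G$, the $\kappa_j$, and the $\varphi_j$.*

Since $\lambda(\cdot)$ is continuous and positive, (9) holds for all sufficiently small $\eta>0$. Thus every network and every family of gain laws satisfying (A1) and (A2) is covered. Checking (9) involves only in-phase operating points.

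The mechanism is as follows. In a loop-flow state, each inverter sees a current proportional to its voltage, just as it does when feeding a load. The difference lies in the matrix $T$, which has a negative eigenvalue in a loop-flow state but not on $\mathcal S$. The auxiliary tanks are governed by $T+\eta$, so they start to oscillate when that eigenvalue is below $-\eta$. The proof must also exclude stable states in which several frequencies persist.

### A. From the Time-Domain Dynamics to Critical Points

The first lemma adapts standard arguments for gradient methods [15], [17] to (6), in which each node descends along only one direction at any instant.

**Lemma 2.** *Assume (A1), and let $K\ge0$ and $C,\eta>0$.*

1. *Every solution of (6) converges to a critical point of $H$.*
2. *For almost every initial condition, the limit is second-order critical.*
3. *Let $(p,0)$, with $p\neq0$, be a critical point whose Hessian is positive semidefinite with a one-dimensional kernel. Then the circle of its rotations is exponentially stable, and each nearby solution converges exponentially to a point of that circle.*

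*Proof.* Write $w_k:=w(k\tau)$ and $U_k^2:=\int_{k\tau}^{(k+1)\tau}\|u\|^2dt$. From (6), (7), and the Cauchy–Schwarz inequality,
$$H(w_k)-H(w_{k+1})=\frac{U_k^2}{C},\qquad \int_{k\tau}^{(k+1)\tau}\|\dot w\|\,dt\le\frac{|b|\sqrt\tau}{C}\,U_k. \tag{10}$$
By (8),
$$\frac\tau2\nabla H(w_k)=\int_{k\tau}^{(k+1)\tau}\Big[b(t)b(t)^{\mathrm T}\big(\nabla H(w_k)-\nabla H(w(t))\big)-b(t)u(t)\Big]dt .$$
Together with (10), this yields
$$\|\nabla H(w_k)\|\le c_1U_k,\qquad H(w_{k+1})\le H(w_k)-c_2\|\nabla H(w_k)\|^2. \tag{11}$$
The constants $c_1,c_2>0$ depend only on $C$, $\tau$, $K$, and a Lipschitz constant of $\nabla H$ on a ball containing the solution.

*1) Convergence.* Let $H_\infty:=\lim_kH(w_k)$ and $e_k:=H(w_k)-H_\infty\ge0$. For large $k$, (Ł) and (11) give $e_k^\vartheta\le c\,c_1U_k$. If $e_k>0$, concavity then gives
$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)\,e_k^{-\vartheta}\,\frac{U_k^2}{C}\ge\frac{1-\vartheta}{c\,c_1C}\,U_k .$$
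If $e_k=0$, then $U_k=0$. Hence $\sum_kU_k<\infty$. By (10) the solution has finite length, and by (11) its limit is critical.

*2) Avoidance of saddles.* The period map $\Pi:w(0)\mapsto w(\tau)$ is a smooth local diffeomorphism that fixes every critical point. Let $w^*$ be a critical point whose Hessian operator $B$ has a negative eigenvalue.

The linearization of (6) at $w^*$ is (6) with $H$ replaced by $E(h):=\frac12\langle h,Bh\rangle$. The gradient of $E$ is globally Lipschitz, so the derivation of (11) gives a constant $c_2>0$ with
$$E(D\Pi(w^*)h)\le E(h)-c_2\|Bh\|^2\quad\text{for all }h.$$
Diagonalizing $B$ shows that $\|Bh\|^2\ge c_3|E(h)|$ for some $c_3>0$. Starting from an $h$ with $E(h)<0$, we obtain
$$E(D\Pi(w^*)^kh)\le(1+c_2c_3)^kE(h).$$
Thus $D\Pi(w^*)$ has spectral radius greater than one, and (CS) applies.

Countably many of the neighborhoods supplied by (CS) cover the set of all such $w^*$. If a solution converges to one of these points, then some $w_k$ lies in one of the corresponding discs. The discs are null sets, and so are their preimages under every iterate of $\Pi$.

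*3) Exponential stability.* Let $H_0$ be the value of $H$ on the circle. The kernel of the Hessian is tangent to the circle. Near the circle, both $H-H_0$ and $\|\nabla H\|^2$ are therefore bounded above and below by positive multiples of the squared distance to it. By (7), solutions that start close enough stay close. By (11), $H(w_k)-H_0$ decays geometrically. By (10), so does the length traveled in each period. $\blacksquare$

### B. Second-Order Critical Points

The next lemma is the second-variation argument of [10], written to allow variable and vanishing amplitudes.

**Lemma 3.** *Let $S$ be $A$ plus a real diagonal matrix, and let $d\ge3$. Suppose that $\xi\in(\mathbb R^d)^N$ satisfies $S\xi=0$, and that*
$$\langle h,Sh\rangle\ge0\quad\text{whenever } h_j\cdot\xi_j=0\text{ for all }j. \tag{12}$$
*Then $S\succeq0$. Moreover, either $\xi=0$, or $\xi_j=\rho_j\nu$ for one unit vector $\nu$ and numbers $\rho_j>0$.*

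*Proof.* If $\xi=0$, then (12) says that $S\succeq0$. Otherwise, let $\mathcal U:=\{j:\xi_j\neq0\}$. For $j,\ell\in\mathcal U$, write $\xi_j=\rho_j\nu_j$ with $\rho_j>0$ and $|\nu_j|=1$, and set $c_{j\ell}:=\nu_j\cdot\nu_\ell$.

Given an orthonormal basis $e_1,\dots,e_d$, define
$$h^k_j:=\rho_j\big(e_k-(e_k\cdot\nu_j)\nu_j\big)\quad\text{for }j\in\mathcal U,$$
and $h_j^k:=0$ elsewhere. These directions are admissible in (12), and
$$\sum_kh_j^k\cdot h_\ell^k=\rho_j\rho_\ell\,(d-2+c_{j\ell}^2).$$
Summing (12) over $k$ and subtracting $(d-1)\langle\xi,S\xi\rangle=0$ cancels the diagonal terms. What remains is
$$0\le-\sum_{j,\ell\in\mathcal U,\ j\ne\ell}g_{j\ell}\,\rho_j\rho_\ell\,(1-c_{j\ell})(d-2-c_{j\ell}).$$
Since $d\ge3$, we have $(1-c_{j\ell})(d-2-c_{j\ell})\ge(1-c_{j\ell})^2$. Hence $\nu_j=\nu_\ell$ on every edge inside $\mathcal U$.

Let $\mathcal U_0$ be a connected component of the subgraph induced on $\mathcal U$, with common direction $\nu$. Let $f\in\mathbb R^N$ equal $\rho_j$ on $\mathcal U_0$ and zero elsewhere. Then $(Sf)_j=0$ for $j\in\mathcal U_0$, so $\langle f,Sf\rangle=0$.

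Suppose that some node $\ell\notin\mathcal U_0$ is adjacent to $\mathcal U_0$. Then $\xi_\ell=0$. Let $\delta_\ell$ be the indicator of that node, and let $e\perp\nu$ be a unit vector. The direction $h=(f+s\delta_\ell)e$ is admissible, but
$$\langle h,Sh\rangle=-2s\sum_{j\in\mathcal U_0}g_{\ell j}\rho_j+O(s^2)<0$$
for small $s>0$. This contradicts (12). By connectivity, $\mathcal U_0$ contains every node. Thus $f$ is a positive null vector of $S$, and $S\succeq0$ by (PF). $\blacksquare$

The key step compares a critical point with the in-phase operating point at an additional load $\mu$, where $\mu$ is chosen to suit the critical point.

**Lemma 4.** *Assume (A1), (A2), and (9). Let $z=(p,a)$ be a critical point of $H$ with $p\ne0$ and $T(z)+\eta\succeq0$. Then $z\in\mathcal S$.*

*Proof.* Write $T=T(z)$, and let $p^1,p^2\in\mathbb R^N$ be the two coordinates of $p$. For $\mu\in[0,\eta]$, write $r=r(\mu)$ and $M=M(\mu)$, and define
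$$\chi(\mu):=1-\frac{\langle r,p^1\rangle^2+\langle r,p^2\rangle^2}{\|r\|^2\|p\|^2}\in[0,1].$$

*1) A monotonicity identity.* By (A1),
$$W:=\sum_j\kappa_j^{-1}\big(\varphi_j(r_j^2)-\varphi_j(|z_j|^2)\big)\big(|z_j|^2-r_j^2\big)\ge0,$$
with equality only if $|z_j|=r_j$ for all $j$. The diagonal matrix $\Delta:=T-M+\mu$ has entries $\varphi_j(r_j^2)-\varphi_j(|z_j|^2)$, so
$$W=\langle z,\Delta z\rangle-\langle r,\Delta r\rangle .$$
Using $Tp=0$, $Ta=-\eta a$, and $Mr=0$, we obtain
$$W+(\eta-\mu)\|a\|^2+\langle a,Ma\rangle+\big[\langle p,Mp\rangle-\mu\|p\|^2\big]+\big[\langle r,Tr\rangle+\mu\|r\|^2\big]=0. \tag{13}$$

*2) Two spectral bounds.* The kernel of $M\succeq0$ is spanned by $r$, so
$$\langle p,Mp\rangle\ge\lambda(\mu)\,\chi(\mu)\,\|p\|^2. \tag{14}$$
Let $\hat r$ be the orthogonal projection of $r$ onto $\ker T$. Since $p^1,p^2\in\ker T$,
$$\langle r,p^1\rangle^2+\langle r,p^2\rangle^2\le\|\hat r\|^2\|p\|^2 .$$
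Hence $\|r-\hat r\|^2\le\chi(\mu)\|r\|^2$. Because $T\succeq-\eta$,
$$\langle r,Tr\rangle=\langle r-\hat r,T(r-\hat r)\rangle\ge-\eta\,\chi(\mu)\,\|r\|^2. \tag{15}$$

*3) Choice of the load.* The continuous map $\mu\mapsto\eta\chi(\mu)$ sends $[0,\eta]$ into itself, so it has a fixed point. For that $\mu$, (15) shows that the last bracket in (13) is nonnegative. Also $\langle a,Ma\rangle\ge0$. Inserting (14) into (13) gives
$$W+(\eta-\mu)\|a\|^2+\big(\lambda(\mu)-\eta\big)\,\chi(\mu)\,\|p\|^2\le0 .$$
All three terms are nonnegative, so all three vanish. Since $\lambda(\mu)>\eta$, we get $\chi(\mu)=0$. It follows that $\mu=0$, and then that $a=0$.

Equality in the Cauchy–Schwarz inequality now gives $p_j=r_j^*e$ for a single vector $e\in\mathbb R^2$. Finally, $W=0$ gives $|e|=1$. $\blacksquare$

### C. Proof of Theorem 2

*1) Local stability.* At a point of $\mathcal S$ with direction $e$, write $h_j^p=f_je+f_j^\perp e^\perp$. Then (5) becomes
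$$\langle f,M(0)f\rangle-2\sum_j\kappa_j^{-1}\varphi_j'((r_j^*)^2)(r_j^*f_j)^2+\langle f^\perp,M(0)f^\perp\rangle+\langle h^a,(M(0)+\eta)h^a\rangle .$$
This is nonnegative. It vanishes only if $f=0$, $h^a=0$, and $f^\perp$ is a multiple of $r^*$. Part 3 of Lemma 2 therefore applies to $\mathcal S$.

By parts 1 and 2 of that lemma, it remains to show that every second-order critical point $z=(p,a)$ lies in $\mathcal S$.

*2) The main tanks are active.* Suppose that $p=0$. Testing (5) with $h=(h^p,0)$ gives $T\succeq0$. Then $T+\eta$ is invertible, and (4) forces $a=0$. Thus $z=0$ and $T(0)\succeq0$, which contradicts (A2). Hence $p\neq0$.

*3) The case $K\ge2$.* Test (5) with $h=(0,h^a)$, where $h_j^a\cdot a_j=0$ for all $j$. This gives (12) for $S=T+\eta$, $\xi=a$, and $d=2K\ge4$. Lemma 3 yields $T+\eta\succeq0$, and Lemma 4 yields $z\in\mathcal S$.

*4) The case $K=1$.* Suppose that there are $\eta_n\searrow0$ and corresponding second-order critical points $z^n\notin\mathcal S$. Every critical point satisfies
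$$\sum_j\kappa_j^{-1}|z_j|^2\varphi_j(|z_j|^2)=\langle z,Az\rangle+\eta\|a\|^2\ge0 .$$
Each function $s\varphi_j(s)$ is bounded above and tends to $-\infty$, so the $z^n$ are bounded. Pass to a subsequence converging to a point $z$, which is second-order critical for $\eta=0$.

Apply Lemma 3 with $S=T(z)$, $\xi=z$, and $d=4$. It gives $T(z)\succeq0$, so $z\ne0$ by (A2). Therefore one of the four coordinates of $z$ has the same strict sign at every node. The same holds for $z^n$ when $n$ is large.

That coordinate of $z^n$ is an eigenvector of $T(z^n)$ with eigenvalue $0$ or $-\eta_n$. By (PF), $T(z^n)+\eta_n\succeq0$. Since (9) holds for large $n$, step 2 and Lemma 4 give $z^n\in\mathcal S$, a contradiction. The function $H$ involves neither $C$ nor the tank frequencies, so $\eta^*$ is independent of them. $\blacksquare$

### D. A Design Rule and Uniform Inductive Networks

Let $L:=G-\operatorname{diag}\{g_j\}$ be the Laplacian of the reduced lines, and set
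$$\lambda_{\rm net}:=\lambda_2(\operatorname{diag}\{\kappa_j\}L),\qquad \gamma:=\max_j\kappa_jg_j .$$

**Corollary 1.** *Let $K\ge2$, and let all inverters use the Van der Pol gain law (2). The conclusions of Theorem 2 hold if*
$$0<\eta<\alpha-\gamma,\qquad \eta<\Big(1-\frac{\gamma}{\alpha-\eta}\Big)\lambda_{\rm net}.$$

*Proof.* Testing with the constant vector gives $\bar\mu\ge\alpha-\gamma>\eta$. Let $\mu\in[0,\eta]$ and $r=r(\mu)$. For the entrywise product $rf$, the equation $M(\mu)r=0$ implies
$$\langle rf,M(\mu)\,rf\rangle=\sum_{j<\ell}g_{j\ell}\,r_jr_\ell\,(f_j-f_\ell)^2 .$$
The min–max principle then gives $\lambda(\mu)\ge(r_{\min}/r_{\max})^2\lambda_{\rm net}$.

The rows of $M(\mu)r=0$ at the largest and smallest entries of $r$ give $\varphi(r_{\max}^2)\ge\mu$ and $\varphi(r_{\min}^2)\le\gamma+\mu$. By (2),
$$\Big(\frac{r_{\min}}{r_{\max}}\Big)^2\ge1-\frac{\gamma}{\alpha-\mu}\ge1-\frac{\gamma}{\alpha-\eta},$$
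and (9) follows. $\blacksquare$

For comparison, the condition of [6] for the averaged, unloaded, single-tank network with equal current gains is $\alpha<\lambda_{\rm net}$. Corollary 1 places no upper bound on $\alpha$, and it becomes easier to satisfy as $\alpha$ grows.

**Corollary 2.** *Suppose that every line and every load is a series $RL$ branch with the same time constant $\tau_L>0$, and let $G$ be the reduced matrix of the resistances alone. Replace $i_j$ in (3) by $i_j+\tau_L\,di_j/dt$. Then Theorem 2 holds with the full branch dynamics, and the controller needs no differentiator.*

*Proof.* Applying $1+\tau_L\,d/dt$ to Kirchhoff's current law gives the equations of the resistive network. Kron reduction therefore gives $i+\tau_L\,di/dt=Gv$, so $z$ obeys the same closed-loop equation as before. Each branch current is a stable first-order filter of a linear function of $v$.

For the implementation, use the state $\zeta_j:=z_j+(\kappa_j\tau_L/C)\,b\,i_j$. Its derivative is the original right-hand side of (3), evaluated at $z_j=\zeta_j-(\kappa_j\tau_L/C)\,b\,i_j$. This invertible linear change of the full state preserves null sets. $\blacksquare$

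## V. Sharpness and Dependence on the Network

### A. The Gap Condition Is Sharp

Consider a ring of $N\ge5$ identical inverters with $\kappa_j=1$, gain law $\varphi$, line conductance $g$, and a load $g_0<\varphi(0)$ at each terminal. The vector $r(\mu)$ is constant, so $M(\mu)=L$. With $q:=2\pi/N$,
$$\lambda(\mu)\equiv\lambda:=2g(1-\cos q),\qquad \bar\mu=\varphi(0)-g_0 .$$

**Theorem 3 (Sharpness).** *Assume (A1) and $\lambda<\bar\mu$. Define $\rho>0$ by $\varphi(\rho^2)=g_0+\lambda$, and suppose that*
$$\sigma:=-\rho^2\varphi'(\rho^2)>\frac{2g\sin^2q}{\cos q}. \tag{16}$$
*If $K\ge2$ and $0<\eta<\lambda$, the ring synchronizes almost globally. If $\eta>\lambda$, or if $K=0$, it has an exponentially stable loop-flow orbit with $v_j=\rho\cos(\omega t+\theta+qj)$.*

For fixed $\varphi$, $g$, and $g_0$, the hypotheses hold on every sufficiently long ring. Hence $\lambda(\mu)$ in (9) cannot be replaced by any larger multiple of itself, and the auxiliary tanks cannot be omitted.

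*Proof.* The first claim is Theorem 2. For the second, identify $\mathbb R^2$ with $\mathbb C$ and take $p_j=\rho e^{\mathrm iqj}$ and $a=0$. Then $T=L-\lambda$ and $Tp=0$, so this is a critical point.

The Hessian splits into a main block and an auxiliary block. The auxiliary block is $L-\lambda+\eta$. It is positive definite if $\eta>\lambda$, and absent if $K=0$.

In the main block, write $h_j^p=e^{\mathrm iqj}(X_j+\mathrm iY_j)$, and let $D$ denote the cyclic forward difference. Then (5) equals
$$g\cos q\,\big(|DX|^2+|DY|^2\big)+2g\sin q\sum_jX_j(Y_{j+1}-Y_{j-1})+2\sigma|X|^2 .$$
This is at least
$$g\cos q\,|DY|^2-4g\sin q\,|X|\,|DY|+2\sigma|X|^2 ,$$
which by (16) is positive definite in $(|X|,|DY|)$. The kernel therefore consists of $X=0$ and constant $Y$, and part 3 of Lemma 2 applies. $\blacksquare$

### B. Tuning to the Network Is Unavoidable

Condition (9) requires a lower bound on the strength of the network. The classical phase reduction of oscillator rings [18], [19] shows that a requirement of this kind is not peculiar to (3).

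Consider any smooth finite-dimensional controller $\dot\xi=F(\xi,i)$, $v=V(\xi)$. Suppose that for $i=0$ it has an exponentially stable cycle of least period $2\pi/\omega$. Suppose also that $v=r\cos\psi$ on this cycle, where $r>0$ and $\psi$ is the phase.

Let $Z(\psi)$ be the phase response to the current $i$. Let $Z_c$ and $Z_s$ be the means of $Z(\psi)\cos\psi$ and $Z(\psi)\sin\psi$. A small reactive current $I\sin\psi$ shifts the mean frequency by $Z_sI$ to first order. Thus $Z_s\ne0$ means that the controller has nonzero frequency droop.

**Proposition 1.** *If $Z_s\neq0$, then for all sufficiently small $g>0$, the unloaded ring of five such inverters has an exponentially stable periodic orbit that is not in phase.*

*Proof.* We use the weak-coupling theorem [19, Ch. 9]: an exponentially stable equilibrium of the averaged phase-difference equations yields, for sufficiently weak coupling, an exponentially stable periodic orbit with nearby phase differences.

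Here $i_j=g(2v_j-v_{j-1}-v_{j+1})$, so the averaged equations are
$$\dot\theta_j=gr\sum_{\ell=j\pm1}\Big[Z_c\big(1-\cos(\theta_\ell-\theta_j)\big)+Z_s\sin(\theta_\ell-\theta_j)\Big].$$
For $q\in\{2\pi/5,4\pi/5\}$, the pattern $\theta_j=qj$ is an equilibrium of the phase differences. Its four eigenvalues have real parts
$$-2grZ_s\cos q\,\big(1-\cos(2\pi k/5)\big),\qquad k=1,\dots,4 .$$
These are negative for $q=2\pi/5$ if $Z_s>0$, and for $q=4\pi/5$ if $Z_s<0$. $\blacksquare$

## VI. Concluding Remarks

In resistive networks, the droop laws of a virtual oscillator and its global behavior can be designed separately. The gain laws fix the droop. Two auxiliary tanks, damped according to (9), destabilize every other steady state of the time-domain circuit.

The results have limits. They assume ideal voltage sources and identical tank frequencies across inverters. They do not cover mixed $R/X$ ratios, nonzero angle setpoints, or the constant-current loads allowed in [1]. The auxiliary frequencies appear at the terminals during transients, and we give no estimate of the resulting distortion. Finally, our threshold for a single auxiliary tank is not explicit, and we do not know whether (9) suffices in that case.

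## Appendix: Proof of Lemma 1

The argument is a finite-dimensional version of that of Brezis and Oswald [20].

*Existence.* On $\mathbb R^N$, consider
$$\frac12\langle f,(A+\mu)f\rangle-\frac12\sum_j\kappa_j^{-1}\int_0^{f_j^2}\varphi_j(s)\,ds .$$
This function is coercive by (A1), and it takes negative values because $\mu<\bar\mu$. It does not increase when each $f_j$ is replaced by $|f_j|$. It therefore has a nonnegative minimizer $r\ne0$, which satisfies $M(\mu)r=0$. If some $r_j=0$, then row $j$ of this equation forces $r$ to vanish at all neighbors of $j$, and hence everywhere. So $r$ is strictly positive.

*Uniqueness.* Let $r$ and $\tilde r$ be positive solutions, with matrices $M$ and $\tilde M$. Both matrices are positive semidefinite by (PF). Then
$$0\le\sum_j\kappa_j^{-1}\big(\varphi_j(\tilde r_j^2)-\varphi_j(r_j^2)\big)(r_j^2-\tilde r_j^2)=-\langle r,\tilde Mr\rangle-\langle\tilde r,M\tilde r\rangle\le0 ,$$
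so $r=\tilde r$.

*Continuity.* The Jacobian of the equation with respect to $r$ is $M(\mu)-2\operatorname{diag}\{r_j^2\varphi_j'(r_j^2)\}$, which is positive definite. The implicit function theorem and uniqueness give continuity in $\mu$. $\blacksquare$
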